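\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_\pi}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Square-Root Law for Packet Delays in a Network with Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the symmetric data dissemination network with reshuffling, which Gopalan and Stolyar introduced as a tractable version of the Random-Useful discipline. Packets arrive at each of $N$ nodes at rate $\lambda<1$ and must reach all other nodes over links of unit capacity. The \emph{slowdown} is the mean sojourn time of a packet divided by the mean time it would need in an otherwise empty network. Gopalan and Stolyar conjectured that, as $N\to\infty$, the number of packets competing for a link becomes Poisson and the slowdown converges to $-\log(1-\lambda)/\lambda$.

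We show that both statements are false for all $\lambda$ sufficiently close to $1$, and we find the true order of the slowdown. It is at least $c(1-\lambda)^{-1/2}$ for all $N\ge2$ and all $\lambda$. It is at most $C(1-\lambda)^{-1/2}$ when $\lambda\ge1/2$ and $\log N\ge(1-\lambda)^{-1/2}$. Here $c$ and $C$ are absolute constants. The proofs use a time change, under which the network behaves like a nearly critical one-dimensional branching random walk with immigration into its gaps.
\end{abstract}

\section{Introduction}

In blockchains and in peer-to-peer streaming, packets are copied from node to node until every node has them. A basic model of this process, studied by Gopalan and Stolyar \cite{GS}, is the \emph{symmetric network}. It has $N$ nodes, and each node creates packets at rate $\lambda<1$. Every ordered pair of nodes is joined by a link, which can carry one packet at each epoch of a unit-rate Poisson process. A packet is \emph{useful} on a link if the sender has it and the receiver does not. Under the Random-Useful discipline, the link carries a useful packet chosen uniformly at random.

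A packet that is alone in the network reaches all nodes in about $2\log N/N$ time units. The main question about delays is by what factor competition for the links increases this time. This factor is called the \emph{slowdown}.

To make the question tractable, \cite{GS} introduces the \emph{reshuffling system}. There, before each communication epoch, the copies of every packet are moved to a uniformly random set of nodes. Given the numbers of copies, different packets are then useful on a link independently, and most of them with small probability. This suggests that for large $N$ the number of useful packets is Poisson. A link is idle at a fraction $1-\lambda$ of its epochs, so the Poisson mean would have to be $-\log(1-\lambda)$, and the slowdown would converge to $-\log(1-\lambda)/\lambda$. These statements are part of Conjecture 8.2 of \cite{GS}. They agree well with simulations at loads $0.3$, $0.5$ and $0.7$.

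In this paper we prove that the conjecture fails at all sufficiently high loads, and that the slowdown grows polynomially in $1/(1-\lambda)$. If $S_N(\lambda)$ denotes the slowdown of the reshuffling system, then
\[
\frac{c}{\sqrt{1-\lambda}}\ \le\ \liminf_{N\to\infty}S_N(\lambda)\ \le\ \limsup_{N\to\infty}S_N(\lambda)\ \le\ \frac{C}{\sqrt{1-\lambda}},\qquad \tfrac12\le\lambda<1,
\]
with absolute constants $c,C>0$.

Informally, reshuffling erases the correlations between nodes but not those in time. While a dense group of packets occupies the links, all packets advance slowly. The packets that arrive meanwhile therefore form another dense group, which later occupies the links in its turn. Fluctuations are inherited in this way for about $1/(1-\lambda)$ generations, and they do not average out as $N$ grows.

\subsection{Related Work}

Paper \cite{GS} proves that the reshuffling system is stable exactly when $\lambda<1$. Its results on the delays in this system are heuristic, apart from a convergence theorem for a proposed deterministic limit. We know of no earlier proof that the large-$N$ slowdown of this system is finite at every load, or that it is unbounded as $\lambda\uparrow1$. The maximum stability of Random-Useful with a single source is due to Massouli\'e and Twigg \cite{MT}. Delays under other gossip protocols are studied in \cite{SHM,BMMPT}.

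Our time change is modeled on the one that turns a processor-sharing queue into a Crump--Mode--Jagers branching process; see Grishechkin \cite{Gr} and Lambert, Simatos and Zwart \cite{LSZ}. In our setting it leaves an interaction between the packets, and much of our work goes into controlling this interaction. Without it, and with constant immigration, the arrivals would form a nearly unstable Hawkes process, as in \cite{JR}.

Two further ideas come from the literature. Critical spatial branching clusters in low dimensions \cite{Da}, and its vacant regions can be found from supersolutions of the log-Laplace equation \cite{Is}. Our lower bound adapts this method. Our upper bound adapts the maximum principle that Nualart and Pardoux \cite{NP} used for the stochastic heat equation with reflection.

Rybko, Shlosman and Vladimirov \cite{RSV} showed that the Poisson hypothesis can fail at high load in certain multiclass mean-field networks. There the cause is an oscillation of the deterministic limit. Here the deterministic model proposed in \cite{GS} converges to its fixed point, and the failure is caused by accumulated noise.

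\subsection{Contributions of This Paper}

\begin{enumerate}
\item We prove a lower bound of order $(1-\lambda)^{-1/2}$ on the slowdown of the reshuffling system. It holds for every network size.
\item For $\lambda\ge1/2$ and $\log N\ge(1-\lambda)^{-1/2}$, we prove a matching upper bound. In this range the same order holds for the slowdown in reaching any given number of nodes. The requirement on $\log N$ cannot be weakened by more than a constant factor.
\item For all $\lambda$ sufficiently close to $1$, we disprove the steady-state conjectures of \cite{GS} on reshuffling: the Poisson limit, the independence of consecutive epochs, the value of the slowdown, and the limiting stage profile.
\end{enumerate}

\subsection{Outline of the Rest of the Paper}

Section~\ref{sec:model} defines the model and recalls the conjectures. Section~\ref{sec:results} states the results. Section~\ref{sec:virtual} introduces the time change. Sections~\ref{sec:lower} and \ref{sec:upper} bound the congestion in the time-changed system from below and from above. Section~\ref{sec:delays} derives the delay results from these bounds, and Section~\ref{sec:concl} concludes. Two elementary lemmas are proved in the appendices.

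\section{Model}\label{sec:model}

\subsection{Model Definition}

Fix $N\ge2$ and $\lambda\in(0,1)$. We measure time in units of $1/N$. Then packets arrive in the network as a Poisson process of rate $\lambda$, and the epochs of all links together form an independent Poisson process of rate $N-1$. A packet held by $i$ nodes is at \emph{stage} $i$. It arrives at stage $1$ and leaves on reaching stage $N$. For $1\le i\le N$ put
\[
r(i)=\frac{i(N-i)}{N},\qquad p(i)=\frac{r(i)}{N-1},\qquad m(i)=\frac{N-i}{N-1}.
\]
Note that $p(i)=m(i)\,i/N\le1/2$, and that $r(i)\ge1/2$ for $i<N$.

Because of reshuffling, at each epoch a packet at stage $i$ is useful with probability $p(i)$, independently of everything else. If some packets are useful, one of them is chosen uniformly and advances by one stage. The numbers of packets at the different stages form a Markov chain, which is positive recurrent \cite[Theorem 8.1]{GS}. Let $\pi$ be its stationary distribution.

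We study three steady-state random variables, and write $\Ep$ for their expectations:
\begin{itemize}
\item $Q$ is the number of packets in the network;
\item $\nu$ is the number of useful packets at a typical epoch;
\item $T_i$, for $2\le i\le N$, is the time a typical packet takes to reach stage $i$.
\end{itemize}
A packet without competitors, called \emph{free}, advances at rate $r(i)$. Its mean time to reach stage $i$ is
\[
A_i=\sum_{l<i}\frac1{r(l)}=\sum_{l<i}\Big(\frac1l+\frac1{N-l}\Big).
\]
We have $A_i\ge1$ and $2\log N\le A_N\le2+2\log N$. The \emph{slowdown} is $S_N(\lambda)=\Ep T_N/A_N$. Competition only lowers the rate at which a packet advances, so $\Ep T_i\ge A_i$.

\subsection{The Conjectures}

Let $\psi=-\log(1-\lambda)$. Conjectures 8.2 and 8.5 of \cite{GS} assert, in particular, that for fixed $\lambda$ and $N\to\infty$:
\begin{enumerate}
\item[(C1)] $\nu$ converges to a Poisson distribution (Conjecture 8.2(i); part (iii) gives its mean as $\psi$);
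\item[(C2)] the values of $\nu$ at consecutive epochs are asymptotically independent (Conjecture 8.2(ii));
\item[(C3)] $S_N(\lambda)\to\psi/\lambda$ (Conjecture 8.2(iv));
\item[(C4)] $T_N/A_N\to\psi/\lambda$ in probability (Conjecture 8.2(iv));
\item[(C5)] $Q/A_N\to\psi$ in probability (Conjecture 8.5).
\end{enumerate}

\subsection{Basic Notation}

Throughout the paper,
\[
\eps=1-\lambda,\qquad L=\eps^{-1/2}.
\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute. We write $|f|_q$ for the $L^q$ norm of a function on $\R$, $\|X\|_q$ for that of a random variable, and $*$ for convolution on $\R$.

\section{Delay Results for the Reshuffling System}\label{sec:results}

\subsection{The Square-Root Law}

\begin{theorem}\label{thm:lower}
For all $N\ge2$ and $\lambda\in(0,1)$,
\[
S_N(\lambda)\ \ge\ c\left(\frac1{\sqrt{1-\lambda}}+\frac1{(1-\lambda)\log N}\right).
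\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Suppose that $1/2\le\lambda<1$ and $\log N\ge(1-\lambda)^{-1/2}$. Then:

\noindent(i) For every stage $i\in\{2,\dots,N\}$,
\[
\frac{c\,A_i}{\sqrt{1-\lambda}}\ \le\ \Ep T_i\ \le\ \big(\Ep T_i^2\big)^{1/2}\ \le\ \frac{C A_i}{\sqrt{1-\lambda}}.
\]
(ii) $c\sqrt{1-\lambda}\le\Ep[1/(1+\nu)]\le C\sqrt{1-\lambda}$.

\noindent(iii) $\Ep Q^2\le CA_N^2/(1-\lambda)$.
\end{theorem}

By (i) and the Paley--Zygmund inequality, a fixed positive fraction of the packets is slowed down by a factor of order at least $(1-\lambda)^{-1/2}$. The second term in Theorem~\ref{thm:lower} shows that the upper bound needs $\log N$ to be at least of order $(1-\lambda)^{-1/2}$.

\begin{corollary}\label{cor}
There is $\lambda_0<1$ such that, for every $\lambda\in(\lambda_0,1)$, each of (C1)--(C5) is false.
\end{corollary}

\begin{rem}
At the loads $0.3$, $0.5$ and $0.7$ simulated in \cite{GS}, the functions $\psi/\lambda$ and $(1-\lambda)^{-1/2}$ differ by less than $7\%$. These loads are thus too low to separate the two orders of growth. Our constants are not explicit, and we make no claim about the conjectures at these loads.
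\end{rem}

\subsection{Proof Highlights}

This subsection is informal. We run the system on a \emph{virtual} clock, chosen so that packets advance almost as if they were free. Let $U$ be the real time that passes per unit of virtual time. It measures congestion, and the slowdown turns out to be comparable to its mean $\rho$.

The $N-1$ transmissions of a packet use about one unit of real time, during which $\lambda$ packets arrive on average. Regard them as its children. In virtual time they are born about $D\approx\log N$ after their parent, with a scatter of order $1$. Cut the virtual time axis into pieces of length $D$, and view these as successive generations. We then see a one-dimensional branching random walk with mean offspring $1-\eps$. Arrivals during idle epochs are immigrants. They appear only in the gaps, where the population is thin.

The family of an immigrant survives $n\le1/\eps$ generations with probability of order $1/n$, and then covers a length of order $\sqrt n$. In all generations together it covers a length of order $\sum_{n\le1/\eps}n^{-1/2}\approx L$. To keep the gaps filled, immigrants must therefore arrive at a rate of order $1/L$. Each has about $1/\eps=L^2$ descendants, so $\rho\approx L$.

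The difficulty is that packets advance slightly faster than free ones, by amounts that depend on the state. Over $L^2$ generations this displaces a family by a distance of order $L$, which is as large as its diffusive spread. Two identities resolve this. The excess speeds add up to $1$, except in the gaps (Lemma~\ref{lem:algebra}). The current that they produce is a constant plus a time derivative, up to a small remainder (Lemma~\ref{lem:current}).

\section{The System in Virtual Time}\label{sec:virtual}

\subsection{Time Change}

In a given state, let packet $j$ be at stage $i_j$, and write $p_j=p(i_j)$ and $r_j=r(i_j)$. Define
\[
G(z)=\prod_j(1-zp_j),\qquad V=\int_0^1G(z)\,dz,\qquad v_j=\int_0^1\frac{G(z)}{1-zp_j}\,dz.
\]
Given the state, $G(z)$ is the mean of $(1-z)^\nu$. Hence $G(1)$ is the probability that an epoch is idle, and $V$ is the mean of $1/(1+\nu)$. Similarly, $v_j$ is the probability that packet $j$ is chosen given that it is useful. So packet $j$ advances at rate $r_jv_j$. Put
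\[
U=\frac1V,\qquad H=\sum_jp_j,\qquad a_j=\frac{v_j}{V}-1,\qquad b=\frac{G(1)}{V}.
\]

\begin{lemma}\label{lem:algebra}
In every state,
\begin{equation}\label{eq:id}
\sum_ja_j+b=1,\qquad \sum_j(1+a_j)p_j+b=U.
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
\max\{1,H\}\le U\le1+H,\qquad 0\le a_j\le\min\{2p_j,\,3/U\},\qquad e^{-2U}\le b\le Ue^{1-U}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_j(v_j-V)=-\int_0^1zG'(z)\,dz=V-G(1)$ and $\sum_jp_jv_j=-\int_0^1G'(z)\,dz=1-G(1)$. Dividing by $V$ gives \eqref{eq:id}. Clearly $U\ge1$ and $a_j\ge0$, and \eqref{eq:id} gives $U-H=\sum_ja_jp_j+b\in[0,1]$.

Since $p_j\le1/2$, we have $a_jV\le2p_j\int_0^1zG(z)\,dz$. The last integral is at most $V$. Since $G(z)\le e^{-zH}\le e^{1-zU}$, it also satisfies
\begin{equation}\label{eq:zG}
\int_0^1zG(z)\,dz\le e/U^2.
\end{equation}
This gives both bounds on $a_j$. The bounds on $b$ follow from $e^{-2H}\le G(1)\le e^{-H}$.
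\end{proof}

The \emph{workload} $\Phi=\sum_jm(i_j)$ satisfies $Q/(N-1)\le\Phi\le Q$. It increases by $1$ at rate $\lambda$, and decreases by $1/(N-1)$ at rate $(N-1)(1-G(1))$. Also $G(1)\le(1-1/N)^Q$. Hence, for small $\delta>0$ depending on $N$ and $\lambda$, the function $e^{\delta\Phi}$ satisfies the geometric Foster--Lyapunov drift condition. In particular, all moments of $Q$ and $U$ are finite. The mean drift of $\Phi$ is zero, so
\begin{equation}\label{eq:idle}
\Ep G(1)=\eps.
\end{equation}

Define \emph{virtual time} $s$ by $ds=V\,dt$. In virtual time, packets arrive at rate $\lambda U$ and packet $j$ advances at rate $(1+a_j)r_j$. The stationary distribution of this chain is proportional to $V\pi$. From now on $\pr$, $\E$ and $\|\cdot\|_q$ refer to its stationary version on $s\in\R$, and $\cA$ is its generator. For any nonnegative function $F$ of the state,
\begin{equation}\label{eq:palm}
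\rho:=\E U=\frac1{\Ep V}=\frac{1}{\Ep[1/(1+\nu)]},\qquad \Ep F=\frac{\E[UF]}{\rho},\qquad \E b=\eps\rho.
\end{equation}

\subsection{Packet Counts}

We use the Burkholder--Rosenthal inequality \cite{Bu,LLP} in the following form. If $\cM$ is a square-integrable martingale started from $0$, with jumps bounded by $\Delta$ and predictable quadratic variation $\langle\cM\rangle$, then
\begin{equation}\label{eq:BR}
\|\cM_\infty\|_8\le C\big(\|\langle\cM\rangle_\infty\|_4^{1/2}+\Delta\big).
\end{equation}

The chain can be constructed by giving each packet, on arrival, independent unit exponential \emph{marks} $E_1,\dots,E_{N-1}$. The packet leaves stage $i$ when the integral of $(1+a_j)r(i)$ over its stay reaches $E_i$. Since $a_j\le2p(i)\le1$,
\begin{equation}\label{eq:stay}
\max\Big\{\frac{E_i}{2r(i)},\ \frac{E_i}{r(i)}-\frac{2E_i}{N-1}\Big\}\ \le\ \text{virtual time spent at stage }i\ \le\ \frac{E_i}{r(i)}.
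\end{equation}
In the next lemma and in Section~\ref{sec:delays}, the filtration reveals the marks of a packet when it arrives. Elsewhere we use the natural filtration of the chain.

For an interval $B\subseteq\{1,\dots,N-1\}$, let $Q_B$ be the number of packets with stage in $B$, and let $\ell(B)=\sum_{i\in B}1/r(i)$.

\begin{lemma}\label{lem:count}
For $q\in\{1,8\}$, we have $\|Q_B\|_q\le C(1+\ell(B))\|U\|_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:stay}, a packet can be in $B$ only when its virtual age lies in the interval
\[
I=\Big[\sum_{i<\min B}\frac{E_i}{r(i)}-\frac2{N-1}\sum_{i<N}E_i,\ \sum_{i\le\max B}\frac{E_i}{r(i)}\Big].
\]
This interval depends only on the marks, and its mean length is $\ell(B)+2$. So $Q_B(0)$ is at most the number of packets that arrive at a time $-u\le0$ with $u\in I$. This number is the final value of a counting process whose compensator has final value $\Lambda=\lambda\int_0^\infty U(-u)\pr(u\in I)\,du$. By Minkowski's inequality, $\|\Lambda\|_q\le(\ell(B)+2)\|U\|_q$. This settles the case $q=1$. For $q=8$, apply \eqref{eq:BR} and use $U\ge1$.
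\end{proof}

We partition the stages into \emph{bands}. The bands of level $l\ge0$ are the nonempty sets among
\[
\{i\le N/2:\ 2^l\le i<2^{l+1}\}\qquad\text{and}\qquad\{i>N/2:\ 2^l\le N-i<2^{l+1}\}.
\]
On a band $B$ of level $l$ we have $r\ge2^{l-1}$. Hence $\ell(B)\le2$ and $\|Q_B\|_q\le C\|U\|_q$.

\subsection{A Free Packet}

Let $X^i_u$ be the stage at time $u$ of a free packet started at stage $i$ and absorbed at $N$. For $u\ge0$ define
\[
k_i(u)=\E\,p(X^i_u),\qquad K_i(u)=\E\,m(X^i_u)=\int_u^\infty k_i.
\]
The last equality holds because $r(x)(m(x+1)-m(x))=-p(x)$. Let $k_i'$ be the derivative of $k_i$ on $[0,\infty)$. We extend $k_i$, $k_i'$ and $K_i$ by zero to $u<0$. Since $m(1)=1$, the function $k=k_1$ is a probability density. Let $Z$ have this density, and let $D=\E Z$.

\begin{lemma}\label{lem:free}
(i) We have $k_i'=r(i)(k_{i+1}-k_i)$ and $|k_i'|\le k_i\le K_i$. If $i\le i'$ lie in the same band, then $k_{i'}\le e^2k_i$. The functions $K_i$ are nonincreasing in $i$, and $|K_i|_1\le2+2\log(N/i)$.

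\noindent(ii) We have $D\ge\log N$ and $\E(Z-D)^6\le C$.

\noindent(iii) For $n\ge4$, $|(k^{*n})'|_1\le Cn^{-1/2}$ and $|(k^{*n})''|_1\le C/n$. For $n\ge1$,
\[
\Big|\sum_{l\ge n}k^{*l}\Big|_\infty\le C\big(n^{-1/2}+D^{-1}\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:free}. Now let $\alpha_i(s)$ be the sum of $a_j$ over the packets that are at stage $i$ at time $s$. By \eqref{eq:id}, $\sum_i\alpha_i\le1$. The interaction between packets will enter through the stationary processes
\[
J=\sum_im(i)\alpha_i\in[0,1],\qquad \Theta=\sum_iK_i*\alpha_i\ge0.
\]
We call $J$ the \emph{current}.

\begin{lemma}\label{lem:theta}
For $q\in\{1,8\}$, we have $\|\Theta\|_q\le C\log(2+\|U\|_q)$.
\end{lemma}

\begin{proof}
Let $M=\|U\|_q$ and $i_0=N/(4M^2)$. The stages $i\ge i_0$ contribute at most $|K_{\lceil i_0\rceil}|_1\le2+2\log(4M^2)$ to $\Theta$, by monotonicity and $\sum_i\alpha_i\le1$. The other stages lie in bands $B\subseteq[2^l,2^{l+1})$ with $2^l<i_0$. On such a band, $\sum_{i\in B}\alpha_i\le2^{l+2}Q_B/N$ by \eqref{eq:bounds}. By Lemma~\ref{lem:count} and Minkowski's inequality, the contribution of these bands has norm at most
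\[
CM\sum_{2^l<i_0}\frac{2^l}{N}\Big(1+\log\frac N{2^l}\Big)\le CM\sum_{2^l<i_0}\Big(\frac{2^l}{N}\Big)^{1/2}\le C.\qedhere
\]
\end{proof}

\section{Lower Bound on the Congestion}\label{sec:lower}

\begin{proposition}\label{prop:lower}
If $\log N\ge L$, then $\rho\ge cL$.
\end{proposition}

The rest of this section proves the proposition. Since $\rho\ge1$, we may assume that $L$ exceeds a large absolute constant. We may also assume that $\rho\le L$. Thus
\begin{equation}\label{eq:assume}
D\ge L,\qquad \rho\le L,\qquad \E b=\rho/L^2\le1/L.
\end{equation}

\subsection{Test Functions}

Let $n_0=\lceil\sqrt L\,\rceil$ and $n_1=\lfloor L^2\rfloor$. For $n_0\le n\le n_1$ define
\[
h_n(x)=\frac{C_1}{n+\chi(x)},\qquad \chi(x)=\frac{x^4}{L^2+x^2},\qquad \sigma_n=n^{1/4}L^{1/2}.
\]
The function $h_n$ decreases in $|x|$, and its width is of order $\sigma_n$. The quartic shape makes all the widths at least $\sqrt L$, which will let us absorb logarithmic errors. Put $\Psi(y)=1-e^{-y}$.

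\begin{lemma}\label{lem:test}
There is an absolute constant $C_1$ such that, for large $L$ and $n_0\le n\le n_1$,
\begin{equation}\label{eq:norms}
\frac{c\,\sigma_n}{n}\le|h_n|_1\le\frac{C\sigma_n}{n},\qquad |h_n''|_1\le\frac{C}{n\sigma_n},\qquad |h_n'|_2^2\le\frac{C}{n^2\sigma_n},
\end{equation}
and, for $n<n_1$ and all $x$,
\begin{equation}\label{eq:super}
\Psi\big(\E h_n(x+Z-D)\big)\le h_{n+1}(x).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:test}. We place one test function in each generation:
\[
f_n(s)=h_n(s+nD),\qquad f=\sum_{n=n_0}^{n_1-1}f_n,\qquad g(s,i)=\int_0^\infty k_i(u)f(s+u)\,du.
\]
Note that $g(s,N)=0$. The function $\Psi$ is subadditive on $[0,\infty)$, so \eqref{eq:super} gives
\begin{equation}\label{eq:super2}
\Psi(g(s,1))\le f(s)-f_{n_0}(s)+f_{n_1}(s).
\end{equation}
We have $\partial_sg(s,i)=\int_0^\infty k_i(u)f'(s+u)\,du$. Integrating by parts in each of the two possible directions,
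\begin{align}
\partial_sg(s,i)&=-p(i)f(s)-r(i)\big(g(s,i+1)-g(s,i)\big),\label{eq:g1}\\
\partial_sg(s,i)&=m(i)f'(s)+\int_0^\infty K_i(u)f''(s+u)\,du.\label{eq:g2}
\end{align}

\subsection{An Exponential Submartingale}

Define the continuous process
\[
\cE(s)=\int_{-\infty}^s\Big[b(u)f(u)+U(u)f_{n_1}(u)-\sum_i\alpha_i(u)\,\partial_ug(u,i)\Big]du.
\]
The integral over $\R$ converges absolutely almost surely, since $f$, $f'$ and $f_{n_1}$ are integrable. Informally, the three terms are the three ways of preventing a gap in the generation marked by $f_{n_0}$: immigration, survival of old families, and the current. The next lemma shows that they cannot all be small.

\begin{lemma}\label{lem:sub}
For large $L$, we have $\E\sup_s|\cE(s)|\ge1/6$.
\end{lemma}

\begin{proof}
Let $F(s)=\exp\big(-\sum_jg(s,i_j(s))\big)\in(0,1]$. The drift of $F$, divided by $F$, equals
\[
-\sum_j\partial_sg(s,i_j)+\sum_j(1+a_j)r_j\big(e^{g(s,i_j)-g(s,i_j+1)}-1\big)-\lambda U\Psi(g(s,1)).
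\]
Apply $e^y-1\ge y$, then \eqref{eq:g1} and \eqref{eq:id}. This shows that the expression is at least
\[
\sum_ja_j\,\partial_sg(s,i_j)+(U-b)f-U\Psi(g(s,1)).
\]
By \eqref{eq:super2} and $U\ge1$, this in turn is at least $f_{n_0}(s)-\cE'(s)$. Hence, for any $T>0$, the process
\[
F(s)\exp\Big(\cE(s)-\cE(-T)-\int_{-T}^sf_{n_0}\Big),\qquad -T\le s\le T,
\]
is a local submartingale. Stop it when $\cE(s)-\cE(-T)$ first reaches $1$. The stopped process is bounded by $e$, so
\[
\E F(-T)\le e\,\pr\Big(2\sup_s|\cE(s)|\ge1\Big)+e\exp\Big(-\int_{-T}^Tf_{n_0}\Big).
\]
As $T\to\infty$, we have $\max_ig(-T,i)\to0$, and so $\E F(-T)\to1$ by stationarity. By \eqref{eq:norms}, $|f_{n_0}|_1\ge cL^{1/8}$. Markov's inequality now gives $2\,\E\sup_s|\cE(s)|\ge e^{-1}-\exp(-cL^{1/8})\ge1/3$.
\end{proof}

\subsection{The Effect of the Current}

The trivial bound $0\le J\le1$ only shows that the current contributes $O(\log L)$ to $\cE$. The following identity lets us improve this to $o(1)$.

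\begin{lemma}\label{lem:current}
There is a function $\eta$ of the state such that
\[
2J-1=\cA\log U+\eta,\qquad |\eta|\le C\Big(\frac1U+\frac1N\Big).
\]
The martingale part of $\log U(s)$ has predictable quadratic variation growing at rate at most $C$.
\end{lemma}

\begin{proof}
Each transition changes, adds or removes one factor of $G(z)$, and these factors lie in $[1/2,1]$. So each transition multiplies $V$ by a number in $[1/2,2]$.

Let $d_j=r(i_j+1)-r(i_j)=(N-2i_j-1)/N\in[-1,1]$. When packet $j$ advances, $p_j$ changes by $p_jd_j/r_j$. The quantity $V$ is affine in $p_j$, with $p_j\,\partial V/\partial p_j=V-v_j=-a_jV$. Hence $V$ is multiplied by $1-a_jd_j/r_j$, and $\log U$ changes by
\[
a_jd_j/r_j+O(a_j^2/r_j^2).
\]
This happens at rate $(1+a_j)r_j$, where $r_j\ge1/2$. So the advances contribute $\sum_ja_jd_j+O(\sum_ja_j^2)$ to $\cA\log U$, and $O(\sum_ja_j^2)$ to the rate of quadratic variation. By Lemma~\ref{lem:algebra}, $\sum_ja_j^2\le3/U$.

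An arrival multiplies $V$ by $1-(U/N)\int_0^1zG(z)\,dz$. By \eqref{eq:zG}, it changes $\log U$ by $O(1/(NU))$. Arrivals occur at rate $\lambda U$, so they contribute $O(1/N)$ to both quantities.

Finally, $d_j=2m(i_j)-1+O(1/N)$. By \eqref{eq:id}, $\sum_ja_jd_j=2J-1+b+O(1/N)$, and $b=O(1/U)$ by \eqref{eq:bounds}.
\end{proof}

\begin{lemma}\label{lem:Jsmall}
Under \eqref{eq:assume}, for large $L$,
\[
\E\sup_s\Big|\int_{-\infty}^sJf'\Big|\le\frac{C}{\sqrt{\log L}}.
\]
\end{lemma}

\begin{proof}
If $s$ is to the left of the maximum of $f_n$, then $|\int_{-\infty}^sJf_n'|\le f_n(s)$. Otherwise $|\int_s^\infty Jf_n'|\le f_n(s)$. Therefore
\begin{equation}\label{eq:split}
\sup_s\Big|\int_{-\infty}^sJf'\Big|\le|f|_\infty+\sum_n\Big|\int_\R Jf_n'\Big|,
\end{equation}
where all sums over $n$ run from $n_0$ to $n_1-1$. The maxima of the $f_n$ are $D\ge L$ apart, and $\chi(x)\ge x^2/5$ for $|x|\ge L/2$. Hence $|f|_\infty\le C(1/n_0+1/L^2)\le CL^{-1/2}$.

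Let $\cM$ be the martingale part of $\log U$. Since $\int f_n'=0$, Lemma~\ref{lem:current} and integration by parts give
\begin{equation}\label{eq:three}
2\int Jf_n'=-\int f_n''\log U-\int f_n'\,d\cM+\int f_n'\eta.
\end{equation}
The boundary terms vanish in mean, by stationarity. We have $\log U\ge0$ and $\E\log U\le\log\rho\le\log L$. By \eqref{eq:norms}, the mean absolute values of the first two terms on the right, summed over $n$, are at most
\[
C\sum_n\Big(\frac{\log L}{n\sigma_n}+\frac1{n\sqrt{\sigma_n}}\Big)\le CL^{-1/4}.
\]

It remains to treat the last term of \eqref{eq:three}. Since $b\ge e^{-2U}$, we have $\pr(U\le\frac14\log L)\le\sqrt L\,\E b\le L^{-1/2}$. Also $N\ge e^L$. It follows that $\|\eta\|_2\le C/\log L$.

The process $\eta(s)$ is stationary and continuous in mean square. By Bochner's theorem, $\E[\eta(0)\eta(s)]$ is the Fourier transform of a measure $\mu$ of total mass $\|\eta\|_2^2$. If $\widehat h_n$ is the Fourier transform of $h_n$, then
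\[
\E\Big(\int f_n'\eta\Big)^2=\int|\omega\widehat h_n(\omega)|^2\,\mu(d\omega).
\]
By \eqref{eq:norms}, for $\omega\neq0$,
\[
|\omega\widehat h_n(\omega)|\le\min\Big\{|\omega|\,|h_n|_1,\ \frac{|h_n''|_1}{|\omega|}\Big\}\le\frac Cn\min\Big\{|\omega|\sigma_n,\ \frac1{|\omega|\sigma_n}\Big\}.
\]
Group the indices $n$ into dyadic blocks. From one block to the next, $\sigma_n$ grows by the factor $2^{1/4}$. Summing two geometric series, we get $\sum_nn|\omega\widehat h_n(\omega)|^2\le C$ for every $\omega$. By the Cauchy--Schwarz inequality,
\[
\sum_n\E\Big|\int f_n'\eta\Big|\le\Big(\sum_n\frac1n\Big)^{1/2}\Big(\sum_nn\,\E\Big(\int f_n'\eta\Big)^2\Big)^{1/2}\le C\sqrt{\log L}\,\|\eta\|_2\le\frac{C}{\sqrt{\log L}}.
\]
Substituting these bounds into \eqref{eq:split} proves the lemma.
\end{proof}

We can now complete the proof of Proposition~\ref{prop:lower}. By \eqref{eq:norms},
\[
|f|_1\le CL,\qquad |f_{n_1}|_1\le C/L,\qquad |f''|_1\le CL^{-1/2}.
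\]
Expand the last term of $\cE$ by \eqref{eq:g2}. Lemmas~\ref{lem:sub}, \ref{lem:Jsmall} and \ref{lem:theta}, together with \eqref{eq:assume}, give
\[
\frac16\le|f|_1\,\E b+|f_{n_1}|_1\,\rho+\E\sup_s\Big|\int_{-\infty}^sJf'\Big|+|f''|_1\,\E\Theta\le\frac{C\rho}{L}+\frac{C}{\sqrt{\log L}}.
\]
For large $L$ this forces $\rho\ge cL$. \qed

\section{Upper Bound on the Congestion}\label{sec:upper}

\begin{proposition}\label{prop:upper}
If $\log N\ge L$, then $\|U\|_8\le CL$.
\end{proposition}

Throughout this section $D\ge L$, and we write $M=\|U\|_8\in[1,\infty)$. We split $U$ into a part driven by noise and a part driven by immigration. A maximum principle will then bound the second part in terms of the first.

\subsection{A Renewal Equation}

Let $\cM_0$ be the compensated arrival process. For $1\le i<N$, let $\cM_i$ be the compensated counting process of advances from stage $i$. Let $\cK$ denote convolution with $k$. Define the stationary processes
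\begin{align*}
W(s)&=\int_{-\infty}^sk(s-u)\,d\cM_0(u)+\sum_{i=1}^{N-1}\int_{-\infty}^s(k_{i+1}-k_i)(s-u)\,d\cM_i(u),\\
\zeta&=\sum_i\big(p(i)\alpha_i+k_i'*\alpha_i\big),\qquad\qquad \xi=W+\zeta.
\end{align*}

\begin{lemma}\label{lem:renewal}
At each time $s$, almost surely, $U=\lambda\cK U+b+\xi$. Moreover $|\zeta|\le1+\Theta$, and for $n\ge4$,
\begin{equation}\label{eq:zeta}
\cK^n\zeta=(k^{*n})'*J-(k^{*n})''*\Theta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$, and consider the process $\sum_jk_{i_j(u)}(s-u)$ for $u\le s$. It tends to $0$ in mean as $u\to-\infty$, and it equals $H(s)$ at $u=s$. By Lemma~\ref{lem:free}(i), its drift is
\[
\lambda U(u)k(s-u)+\sum_i\alpha_i(u)k_i'(s-u).
\]
Its martingale part has final value $W(s)$. Thus $H=\lambda\cK U+\sum_ik_i'*\alpha_i+W$. By \eqref{eq:id}, $U=H+\sum_ip(i)\alpha_i+b$, and the equation follows.

The bound on $\zeta$ holds because $|k_i'|\le K_i$. The distributional derivative of $k_i$ on $\R$ is $p(i)\delta_0+k_i'$, and that of $K_i$ is $m(i)\delta_0-k_i$. Hence $\zeta=J'-\Theta''$ as distributions, which gives \eqref{eq:zeta}.
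\end{proof}

\subsection{Resolvent Estimates}

For $t\ge1$ let $\theta_t=1-1/t$ and $R_t=\sum_{n\ge0}\theta_t^n\cK^n$. Thus $R_1$ is the identity and $\theta_{L^2}=\lambda$. The operator $\cK$ does not increase the norm $\|\cdot\|_8$ of a stationary process. We can therefore iterate the equation of Lemma~\ref{lem:renewal} to get
\begin{equation}\label{eq:zw}
U=z+w,\qquad z=R_{L^2}\,b,\qquad w=R_{L^2}\,\xi.
\end{equation}

\begin{lemma}\label{lem:res}
For $1\le t\le L^2$, we have $\|R_t\xi\|_8\le C\big(t^{1/2}+t^{1/4}M^{1/2}\big)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:renewal}, \ref{lem:free}(iii) and \ref{lem:theta}, for all $n\ge0$,
\[
\|\cK^n\zeta\|_8\le\frac{C}{\sqrt{n+1}}+\frac{C\log(2+M)}{n+1}.
\]
Hence $\|R_t\zeta\|_8\le C\sqrt t+C\log(2t)\log(2+M)$, which is within the claimed bound.

To treat $W$, put $\kappa=\sum_{n\ge1}\theta_t^nk^{*n}$. Lemma~\ref{lem:free}(iii) gives $|\kappa|_\infty\le C$ and
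\[
|\kappa|_2^2\le2\sum_{n\ge1}\theta_t^n\int k^{*n}\sum_{l\ge n}k^{*l}\le C\Big(\sqrt t+\frac tD\Big)\le C\sqrt t.
\]
The last step uses $\sqrt t\le L\le D$. Now $R_tk_i=k_i+\kappa*k_i$, with $|k_i|_1\le1$ and $|k_i|_\infty\le1$. Therefore $|R_tk_i|_\infty\le C$ and $|R_tk_i|_2^2\le C\sqrt t$.

By Fubini's theorem, $R_tW(0)$ is given by the formula for $W(0)$ with $R_t$ applied to each kernel. So it is the final value of a martingale. By Lemma~\ref{lem:free}(i), $|R_t(k_{i+1}-k_i)|\le R_tk_i/r(i)$, and hence the jumps of this martingale are bounded by $C$. A packet at stage $i$ advances at rate at most $2r(i)$. Using the comparison of kernels within a band, we bound the predictable quadratic variation by
\[
\int_0^\infty U(-u)\,(R_tk)^2(u)\,du+C\sum_{l\ge0}2^{-l}\sum_{B\text{ of level }l}\int_0^\infty Q_B(-u)\,(R_tk_{\min B})^2(u)\,du.
\]
By Lemma~\ref{lem:count}, the norm $\|\cdot\|_4$ of this expression is at most $CM\sqrt t$. Now \eqref{eq:BR} gives $\|R_tW\|_8\le Ct^{1/4}M^{1/2}$.
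\end{proof}

Let $Z_0=0,Z_1,Z_2,\dots$ be a random walk with step density $k$, independent of the chain. For a stationary process $Y$ determined by the chain, put $Y^*=\sup_{n\ge0}\lambda^n|Y(-Z_n)|$.

\begin{lemma}\label{lem:max}
We have $\|w^*\|_8\le C\big(L+\sqrt{LM}\big)$.
\end{lemma}

\begin{proof}
We first show that, for any such $Y$ and any integer $t\in[1,L^2]$,
\begin{equation}\label{eq:doob}
\|(R_tY)^*\|_8\le Ct\,(L^2/t)^{1/8}\,\|Y\|_8.
\end{equation}
Let $\Xi=\sum_{n\ge0}\theta_t^n|Y(-Z_n)|$, so that $\|\Xi\|_8\le t\|Y\|_8$. Let $\mathcal G_n$ be generated by the whole path of the chain and by $Z_0,\dots,Z_n$. Then $\theta_t^n|R_tY(-Z_n)|\le\E[\Xi\mid\mathcal G_n]$, and $\theta_t^n\ge1/e$ for $n\le t-1$. By Doob's inequality,
\[
\Big\|\max_{0\le n<t}|R_tY(-Z_n)|\Big\|_8\le Ct\|Y\|_8.
\]
By stationarity, the same bound holds on each block $lt\le n<(l+1)t$. Sum the eighth powers with weights $\lambda^{8lt}$, and use $\sum_{l\ge0}\lambda^{8lt}\le CL^2/t$. This gives \eqref{eq:doob}.

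Now let $t$ run over the powers of two in $[1,L^2]$, and put $t'=\min\{2t,L^2\}$. The resolvent identity $R_{t'}-R_t=(\theta_{t'}-\theta_t)R_t\cK R_{t'}$ gives
\[
w=\xi+\sum_t(\theta_{t'}-\theta_t)\,R_t\big(\cK R_{t'}\xi\big),\qquad 0\le\theta_{t'}-\theta_t\le1/t.
\]
Apply \eqref{eq:doob} and Lemma~\ref{lem:res} to each term, including $\xi=R_1\xi$. We obtain
\[
\|w^*\|_8\le C\sum_t(L^2/t)^{1/8}\big(t^{1/2}+t^{1/4}M^{1/2}\big)\le C\big(L+\sqrt{LM}\big).\qedhere
\]
\end{proof}

\subsection{A Maximum Principle}

We now prove Proposition~\ref{prop:upper}. The process $z$ in \eqref{eq:zw} satisfies $z=b+\lambda\cK z$ and $0\le z\le L^2$. Hence, given the chain,
\[
\lambda^nz(-Z_n)+\sum_{l<n}\lambda^lb(-Z_l)
\]
is a bounded martingale in $n$. Stop it at the first $n\ge0$ with $U(-Z_n)\le L$, if there is one.

Before this time, $b(-Z_l)\le Le^{1-L}$ by \eqref{eq:bounds}. So the sum is at most $L^3e^{1-L}\le C$. If the stopping time is infinite, the first term tends to $0$. If it is finite, the first term is at most $L+w^*$ at that time, because \eqref{eq:zw} holds almost surely at all the points $-Z_n$. Therefore
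\[
z(0)\le C+L+\E[w^*\mid\text{the chain}].
\]
Also $|w(0)|\le w^*$. By \eqref{eq:zw} and Lemma~\ref{lem:max},
\[
M\le C+L+2\|w^*\|_8\le C\big(L+\sqrt{LM}\big).
\]
Since $M$ is finite, $M\le CL$. \qed

\section{From Congestion to Packet Delays}\label{sec:delays}

Fix a stage $i\ge2$, and for each packet let $\tau=\sum_{l<i}E_l/r(l)$. By \eqref{eq:stay}, the virtual time the packet takes to reach stage $i$ lies between $\tau/2$ and $\tau$. We have $\E\tau=A_i$. Minkowski's inequality gives $\E\tau^2\le2A_i^2$ and $\|\tau\|_8\le CA_i$.

\begin{lemma}\label{lem:delay}
For $\lambda\ge1/2$ and all $N\ge2$,
\[
\Ep T_i\ge c\rho A_i,\qquad \Ep T_i^2\le CA_i^2\,\|U\|_8^3/\rho.
\]
\end{lemma}

\begin{proof}
Let $B=\{1,\dots,i-1\}$ and $d=A_i/4$. Call a packet \emph{long} if $\tau>A_i/2$. By the Paley--Zygmund inequality, this has probability at least $1/8$. Let $n$ be the number of long packets that arrive in the virtual interval $[0,d]$. Then $\E n\ge\lambda\rho d/8$.

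All these packets remain in $B$ until time $d$. So if we add, over all arrivals in $[0,d]$, the numbers of packets they find in $B$, we get at least $n(n-1)/2$. The mean of this sum is $\lambda d\,\E[UQ_B]$. By \eqref{eq:palm} and Little's law, it equals $\lambda^2\rho d\,\Ep T_i$. If $\E n\ge2$, Jensen's inequality gives
\[
\lambda^2\rho d\,\Ep T_i\ge(\E n)^2/4\ge(\lambda\rho d)^2/256,
\]
which is the first claim. If $\E n<2$, then $\rho\le128$, and the claim follows from $\Ep T_i\ge A_i$.

For the second claim, consider the packets that arrive in the virtual interval $[0,A_i]$. The law of $T_i$ is a long-run average over packets, so it does not depend on which clock is used to sample them. Hence the sum of the squared real delays of these packets has mean $\lambda\rho A_i\,\Ep T_i^2$.

For $l\ge1$, let $n_l$ count those among them with $(l-1)A_i\le\tau<lA_i$. This event has probability $q_l\le Cl^{-8}$. Splitting $n_l$ into its compensator and a martingale,
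\[
\|n_l\|_2\le A_iq_l\|U\|_2+(A_iq_l\rho)^{1/2}\le CA_i\|U\|_8\,l^{-4}.
\]
Each of these $n_l$ packets has real delay at most $\int_0^{(l+1)A_i}U(s)\,ds$. The norm $\|\cdot\|_4$ of this integral is at most $2lA_i\|U\|_8$. By the Cauchy--Schwarz inequality,
\[
\lambda\rho A_i\,\Ep T_i^2\le CA_i^3\|U\|_8^3\sum_{l\ge1}l^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Propositions~\ref{prop:lower} and \ref{prop:upper} give $cL\le\rho\le\|U\|_8\le CL$. Part (i) now follows from Lemma~\ref{lem:delay}, and part (ii) from \eqref{eq:palm}. For part (iii), Lemma~\ref{lem:count} gives $\|Q\|_8\le CA_NL$. Hence $\Ep Q^2=\E[UQ^2]/\rho\le\|U\|_2\|Q\|_4^2/\rho\le CA_N^2L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In real time, the drift of the squared workload $\Phi^2$ is at least $\lambda(2\Phi+1)-2\Phi$. Its mean under $\pi$ is zero. Hence $\Ep Q\ge\Ep\Phi\ge\lambda/(2\eps)$, and Little's law gives
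\[
S_N(\lambda)\ge\frac1{2\eps A_N}\ge\frac{cL^2}{\log N}.
\]
It remains to show that $S_N(\lambda)\ge cL$. If $\log N<L$, this follows from the last display. If $\lambda<1/2$, it follows from $S_N(\lambda)\ge1$. In the remaining case it is part of Theorem~\ref{thm:sharp}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
As $\lambda\uparrow1$, we have $\psi=2\log L=o(L)$. By Theorem~\ref{thm:sharp}, we can choose $\lambda_0\ge1/2$ so that, for each $\lambda\in(\lambda_0,1)$ and all large $N$,
\begin{equation}\label{eq:gap}
S_N(\lambda)\ge\frac{2\psi}{\lambda},\qquad \Ep\frac1{1+\nu}\le\frac{\lambda}{2(1+\psi)}.
\end{equation}
The first inequality refutes (C3). By Theorem~\ref{thm:sharp}(i) and (iii), the variables $T_N/A_N$ and $Q/A_N$ are uniformly integrable as $N\to\infty$. Their means are $S_N(\lambda)$ and $\lambda S_N(\lambda)$. So each of (C4) and (C5) would imply (C3).

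The state just before a typical epoch has law $\pi$. By \eqref{eq:idle}, $\nu=0$ with probability $\eps$, so a Poisson limit must have mean $\psi$. Then $\Ep[1/(1+\nu)]\to(1-e^{-\psi})/\psi=\lambda/\psi$, contrary to \eqref{eq:gap}. This refutes (C1).

An idle epoch leaves the state unchanged, and the next event is another epoch with probability at least $1-1/N$. So two consecutive epochs are both idle with probability at least $(1-1/N)\,\Ep[G(1)^2]$. Under (C2) this probability tends to $\eps^2=(\Ep G(1))^2$. Hence $G(1)\to\eps$ in probability under $\pi$. But $V\ge1/(1+H)\ge1/(1-\log G(1))$, and so $\liminf_N\Ep V\ge1/(1+\psi)$. This again contradicts \eqref{eq:gap}.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a large symmetric network with reshuffling and load $\lambda\ge1/2$, competition slows packets down by a factor of order $(1-\lambda)^{-1/2}$. The Poisson approximation, which predicts a logarithmic factor, fails at all sufficiently high loads.

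Several questions remain open. We have not shown that $S_N(\lambda)$ converges as $N\to\infty$, and we have not identified a heavy-traffic constant. We expect that $-\log(1-\lambda)/\lambda$ is not the exact limit at any positive load, but our proof covers only loads close to $1$. Our results concern the steady state, so they do not decide the conjecture on transient behavior in \cite[Appendix B]{GS}. They also do not decide the conjectures of \cite{GS} on the Random-Useful and Oldest-Useful disciplines without reshuffling.

\appendix

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

(i) The formula for $k_i'$ is the backward equation. The forward equation gives
\[
k_i'(u)=\E\big[p(X^i_u)\,(N-2X^i_u-1)/N\big].
\]
The second factor lies in $[-1,1]$ whenever the first is nonzero, so $|k_i'|\le k_i$. Also $k_i\le K_i$, because $p\le m$. The backward equation now gives $k_{i+1}\le(1+1/r(i))k_i$. Since $\ell(B)\le2$ for a band $B$, the comparison within a band follows.

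A free packet started at a higher stage can be coupled to stay ahead. So $K_i$ is nonincreasing in $i$. Finally,
\[
|K_i|_1=\sum_{x=i}^{N-1}\frac{m(x)}{r(x)}=\frac N{N-1}\sum_{x=i}^{N-1}\frac1x\le2+2\log\frac Ni.
\]

(ii) The last formula gives $D=|K_1|_1\ge\log N$. Let $I$ be uniform on $\{1,\dots,N-1\}$ and independent of the free packet. Then $\pr(Z>u)=K_1(u)=\pr(X^1_u\le I)$. Hence
\begin{equation}\label{eq:Z}
Z\overset{d}{=}\sum_{i\le I}\frac{E_i}{r(i)}.
\end{equation}
This is the familiar representation of the distance between two nodes of a complete graph with exponential weights \cite{Ja}.

Given $I$, the cumulants of this sum of orders $2,\dots,6$ are bounded by an absolute constant, because $r(i)\ge\frac12\min\{i,N-i\}$. Its conditional mean is $\sum_{i\le I}(1/i+1/(N-i))$. This differs from $\sum_{i<N}1/i$ by at most $1+\log(N/I)+\log(N/(N-I))$. Each of the two logarithms has sixth moment at most $2\int_0^1\log^6(1/x)\,dx$. Therefore $\E(Z-D)^6\le C$.

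(iii) The sum \eqref{eq:Z} always contains the term $E_1/r(1)$. So $k^{*n}$ is the convolution of a probability measure with the gamma density $\gamma_n$ of shape $n$ and rate $r(1)\le1$. This density is unimodal, and $|\gamma_n|_\infty\le Cn^{-1/2}$. Thus $|\gamma_n'|_1\le Cn^{-1/2}$ for $n\ge2$. For $n\ge4$ we have $\gamma_n''=\gamma_{\lfloor n/2\rfloor}'*\gamma_{\lceil n/2\rceil}'$. The two derivative bounds follow.

By Lorden's inequality \cite{Lo}, the renewal measure $\sum_{l\ge0}k^{*l}$ gives any interval of length $y$ mass at most $y/D+\E Z^2/D^2\le y/D+C$. Convolution with a probability measure preserves this bound. Now write $\gamma_n$ as the integral, over $v\in(0,|\gamma_n|_\infty)$, of the indicators of the intervals $\{\gamma_n>v\}$. Their lengths integrate to $1$. Hence $\sum_{l\ge n}k^{*l}\le1/D+C|\gamma_n|_\infty$. \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

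Put $\delta(x)=x^2/(L^2+x^2)\le\min\{1,x^2/L^2\}$. Direct differentiation gives
\[
\big|(\sqrt\chi)'\big|=\frac{|x|(2L^2+x^2)}{(L^2+x^2)^{3/2}}\le2\sqrt\delta,\qquad
0\le\chi''=\frac{12x^2L^4+6x^4L^2+2x^6}{(L^2+x^2)^3}\le12\,\delta.
\]
In particular, $(\chi')^2\le16\chi\delta$ and $\chi(x)\le2\chi(x+y)+8y^2$. Consequently,
\begin{equation}\label{eq:h2}
|h_n''|\le\frac{44}{C_1}\,\delta\,h_n^2,\qquad h_n(x+y)\le8(1+y^2)\,h_n(x).
\end{equation}
Taylor's formula, \eqref{eq:h2} and Lemma~\ref{lem:free}(ii) give
\[
\E h_n(x+Z-D)\le h_n(x)+\frac{C_0}{C_1}h_n(x)^2,
\]
where $C_0$ is an absolute constant that does not depend on $C_1$. Set $C_1=3(C_0+1)$. Take $L$ so large that $n_0\ge C_1$, and hence $h_n\le1$. The function $\Psi$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\Psi(y)\le y-y^2/3$ on $[0,1]$. Therefore
\[
\Psi\big(\E h_n(x+Z-D)\big)\le h_n-\frac{h_n^2}{3}+\frac{C_0}{C_1}h_n^2=h_n-\frac{h_n^2}{C_1}\le h_{n+1}.
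\]
This is \eqref{eq:super}.

For \eqref{eq:norms}, note that $\sigma_n^4=nL^2$ and $\sigma_n^2\ge n$. If $|x|\le\sigma_n$, then $\chi(x)\le n$, which gives the lower bound on $|h_n|_1$. If $|x|\ge\sigma_n$, then $\chi(x)\ge\frac12\min\{x^4/L^2,x^2\}\ge nx^2/(2\sigma_n^2)$. So for all $x$,
\[
h_n(x)\le\frac{2C_1}{n(1+x^2/\sigma_n^2)},
\]
which gives the upper bound on $|h_n|_1$. Together with \eqref{eq:h2} and $\delta\le x^2/L^2$, it also gives $|h_n''|_1\le C\sigma_n^3/(n^2L^2)=C/(n\sigma_n)$. Finally, $|h_n'|_2^2\le|h_n|_\infty|h_n''|_1\le C/(n^2\sigma_n)$. \qed

\end{document}
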